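\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}

\allowdisplaybreaks

\begin{document}

\title{Age-Optimal Backoff: Growing Cutoffs and No Waiting for Shifted Exponential Service}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A status updating system is studied in which measurements are processed by a cloud server, with independent and identically distributed service times that include an overhead $c>0$. A scheduler may wait before each upload, and may preempt an upload that exceeds a {\it cutoff} time. It is asked how the cutoff should change from one preemption to the next so as to minimize the average {\it age-of-information} (AoI) over all causal policies. For service times equal to $c$ plus a unit-mean exponential, it is shown that the optimal policy {\it never waits}, whatever the value of $c$, and that it {\it backs off exponentially}: each preemption is followed by a longer cutoff, and the ratio of successive cutoffs tends to $1+c$. The known benefit of waiting for this distribution is thus due to keeping the cutoff constant. As $c\rightarrow0$, the minimum AoI is $1+\sqrt{\pi c/2}+O(c)$, against at least $1+\sqrt{2c}$ with a constant cutoff. The behavior of the optimal cutoff at large ages is then characterized for general service times with finite variance, apart from one boundary case. For shifted Weibull service times with shape $k$, successive cutoffs are eventually bounded if $k<1$, grow exponentially if $k=1$, grow doubly exponentially if $1<k<2$, and become infinite after a bounded number of preemptions if $k\geq2$.
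\end{abstract}

\section{Introduction}

We study how to retry a computation whose result goes stale. A sensor uploads a measurement to a cloud server, and a monitor awaits the result. If the server takes too long, the job can be canceled and replaced by a fresh one. Should the new job get the same amount of time as the old one? Network protocols commonly multiply the timeout by a constant after each failure, as protection against congestion and poor delay estimates \cite{rfc}. Neither concern is present when service times are independent with a known distribution, and a constant timeout then minimizes the mean completion time \cite{luby}. We show that {\it backoff} can nevertheless be optimal when the goal is to minimize the average {\it age-of-information} (AoI).

Waiting before sampling is shown to reduce the AoI of non-preemptive servers in \cite{sun}. Our starting point is the work of Arafa, Yates and Poor \cite{arafa}, which adds preemption. It introduces cutoffs that depend on the AoI, then restricts them to be constant, and derives a threshold waiting policy. For its main example, an overhead $c$ plus a unit-mean exponential, waiting is strictly useful when $c<\sqrt{2}$ and the cutoff is large enough. Constant cutoffs are optimal for the {\it peak} AoI \cite{champati}. For the average AoI, \cite{banerjee} considers slotted time with a positive probability of finishing in one slot. It proves that the value function is concave and that zero-wait is optimal, and gives conditions under which always-preempt or double-threshold policies are optimal. Closest to our work are \cite{li-isit, li-journal}, which derive optimality equations in continuous time, prove that constant cutoffs are optimal for (unshifted) exponential service, and find numerically that the cutoff depends on the AoI for other distributions. For random arrivals, threshold preemption is analyzed in \cite{akar, liyanaarachchi}, and the numerical results of \cite{liyanaarachchi} favor later preemption at higher AoI. To our knowledge, the rate at which optimal cutoffs grow has not been studied, and the optimal policy for the main example of \cite{arafa} has not been characterized.

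In this paper we address both points, optimizing over all causal policies. {\it For shifted exponential service times with any $c>0$, we show that the optimal policy never waits and backs off exponentially.} The first property is different in nature from its slotted counterpart in \cite{banerjee}. There, any idle slot can be filled with an upload. Here, a wait shorter than $c$ cannot be filled, and we give another distribution for which such waits are strictly optimal. Our proof rests on showing that the derivative of the relative value function is convex.

We further show that the optimal cutoff for this example is strictly increasing in the AoI and approaches a line of slope $c$ exponentially fast. For small $c$, we evaluate the minimum AoI up to $O(c)$ and give an explicit policy that attains it to that accuracy. Finally, for general service times with a positive overhead and finite variance, we relate the optimal cutoff at large ages to the mean residual service time, excluding only the case in which its supremum equals the mean. This reveals four regimes, with transitions at exponential and at Gaussian tails.

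\section{System Model and Problem Formulation}

We use the model of \cite{arafa}. The AoI at time $t$ is $t$ minus the time stamp of the latest update delivered to the monitor. Service times are independent and identically distributed (i.i.d.) copies of $X$. Throughout, we assume that
\begin{align}
X\geq c>0\ \text{ a.s.},\qquad\E\left[X^2\right]<\infty,
\end{align}
with $c$ the largest such constant. We write $\mu\triangleq\E[X]$, $S(t)\triangleq\mathbb{P}(X>t)$, $F\triangleq1-S$, and
\begin{align}
m(\gamma)\triangleq\E\left[\min\{X,\gamma\}\right]=\int_0^\gamma S(t)dt.
\end{align}

Time is divided into {\it rounds}, one per upload. A round starts with an idle server at some age $y\geq c$; the first one starts at a given age $y_0$. The scheduler picks a waiting time $w\geq0$ and a cutoff $\gamma\in[c,\infty]$, and uploads a fresh measurement at age $a=y+w$. The round lasts $D=w+\min\{X,\gamma\}$ time units and ends with age
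\begin{align}
Y'=\begin{cases}X,&X\leq\gamma\quad\text{(update)},\\ a+\gamma,&X>\gamma\quad\text{(preemption)}.\end{cases}
\end{align}
A cutoff with $S(\gamma)=0$ is identified with $\gamma=\infty$. The choice of $(w,\gamma)$ may be randomized and may depend on the whole past. This covers all causal policies, since nothing is observed before service ends, and a cutoff below $c$ amounts to waiting.

An {\it epoch} is the time between two successive updates. Let $T_n$ be the time of the $n$th update, $N_n$ the number of rounds up to $T_n$, and $Q_n$ the area under the AoI curve up to $T_n$. We call a policy $\pi$ {\it admissible} if $\E[T_n^2]<\infty$ for all $n$. Since $Q_n\geq T_n^2/(2n)$, any other policy has infinite expected area. The problem is to find
\begin{align} \label{opt_main}
\lambda^*\triangleq\min_{\pi\text{ admissible}}\ \limsup_{n\rightarrow\infty}\frac{\E[Q_n]}{\E[T_n]}.
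\end{align}
By a {\it constant-cutoff policy} we mean one from the class optimized in \cite{arafa}. It uses the same $\gamma$ in every round, and waits only after updates, for a time that is a function of the current age.

\section{Stationary Deterministic Policies}

In this section, we reduce problem (\ref{opt_main}) to a single round. For a Lipschitz function $v:[c,\infty)\rightarrow\mathbb{R}$, a number $\lambda$, and $a\geq0$, define
\begin{align}
G(a,\gamma)\triangleq&\int_0^\gamma(a+t-\lambda)S(t)dt+\E\left[v(X);X\leq\gamma\right]\nonumber\\
&+S(\gamma)v(a+\gamma),\label{eq_G}\\
g(a)\triangleq&\inf_{c\leq\gamma\leq\infty}G(a,\gamma),
\end{align}
where the last term of (\ref{eq_G}) is $0$ for $\gamma=\infty$. Ages below $c$ never occur, but they will be useful in the proofs. The {\it regret} of a round is
\begin{align}
r(y,w,\gamma)&\triangleq\E\left[(y-\lambda)D+\tfrac{1}{2}D^2+v(Y')\right]-v(y)\nonumber\\
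&=\int_y^{y+w}(t-\lambda)dt+G(y+w,\gamma)-v(y).\label{eq_r}
\end{align}
Let $r_j$ denote the regret of the $j$th round. The next lemma relates regrets to the AoI. Its proof is in Appendix~\ref{app_regret}.

\begin{lemma} \label{lem_regret}
For any Lipschitz $v$, any $\lambda$, and any admissible policy, as $n\rightarrow\infty$,
\begin{align} \label{eq_account}
(1+o(1))\E[Q_n]=\lambda\E[T_n]+\E\Big[\sum_{j=1}^{N_n}r_j\Big].
\end{align}
\end{lemma}

Let $K\triangleq\frac{\mu}{c}\big(2c+\mu+\frac{\E[X^2]}{2\mu}\big)$, and let $\mathcal{V}$ be the set of concave, nondecreasing, $K$-Lipschitz functions on $[c,\infty)$ that vanish at $c$. We call $(\lambda,v)$ a {\it solution} if $v\in\mathcal{V}$ and
\begin{align} \label{eq_acoe}
v(y)=\min_{a\geq y}\left\{\int_y^a(t-\lambda)dt+g(a)\right\},\quad y\geq c.
\end{align}
Equations of this type, and their sufficiency for optimality, appear in \cite{li-isit, li-journal}. We also need existence, and prove the following in Appendix~\ref{app_exist}.

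\begin{lemma} \label{lem_exist}
A solution exists. For every solution, $\lambda=\lambda^*$, all regrets are nonnegative, and there is an admissible stationary deterministic policy whose regret is zero in every round.
\end{lemma}

By (\ref{eq_account}), an admissible policy is then optimal if and only if (iff) its expected regret per unit time tends to zero. Given a solution, we therefore call a waiting time {\it optimal} if it attains the minimum in (\ref{eq_acoe}), and we call any minimizer $\gamma^*(a)$ of $G(a,\cdot)$ an {\it optimal cutoff} at age $a$.

\section{Zero-Wait Policy} \label{sec_wait}

In this section, $X$ is shifted exponential:
\begin{align} \label{eq_shifted}
S(t)=e^{-(t-c)},\quad t\geq c,
\end{align}
so that $\mu=1+c$ and $m(\gamma)=\mu-S(\gamma)$. Other rates follow by rescaling time. The main result is that waiting is never optimal. To get there, we look for a solution in a smaller set than $\mathcal{V}$. Let $\mathcal{U}$ consist of the continuously differentiable $v\in\mathcal{V}$ whose derivative $u\triangleq v'$ satisfies
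\begin{align} \label{eq_U}
u\geq\mu,\quad u\text{ is convex},\quad u(x)+x\text{ is nondecreasing}.
\end{align}
Differentiating (\ref{eq_G}) gives $\partial G/\partial\gamma=S(\gamma)f(a,\gamma)$, where, with $b\triangleq a+\gamma$,
\begin{align} \label{eq_f}
f(a,\gamma)\triangleq u(b)+b-\lambda-\int_\gamma^bu(x)dx.
\end{align}
The cutoff $\gamma=c$ delivers nothing, and is the same as waiting for $c$ time units. It stops being a minimizer beyond the age
\begin{align}
\alpha\triangleq\inf\{a\geq0:f(a,c)<0\}.
\end{align}
The next lemma shows that convexity of the derivative survives the minimization over $\gamma$. Its proof is in Appendix~\ref{app_convex}.

\begin{lemma} \label{lem_convex}
Let $v\in\mathcal{U}$ and $\lambda\in\mathbb{R}$. Then:
\begin{enumerate}
\item $f$ is strictly decreasing in $a$. A cutoff $\gamma$ minimizes $G(a,\cdot)$ iff it is finite and $f(a,\gamma)=0$, or $\gamma=c$ and $f(a,c)\geq0$.
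\item For $a>\alpha$, the minimizer $\gamma(a)$ is unique, continuous and strictly increasing, and
\begin{align} \label{eq_gprime}
g'(a)=\mu+S(\gamma(a))\big(u(a+\gamma(a))-1\big).
\end{align}
\item $g'$ is convex on $(\alpha,\infty)$.
\end{enumerate}
\end{lemma}

The lemma does not say that $g$ inherits the last property in (\ref{eq_U}). We impose that property by flattening $g'(x)+x$ to the left of its minimum, and take a fixed point of the resulting map. This gives the next lemma, proved in Appendix~\ref{app_fixed}.

\begin{lemma} \label{lem_fixed}
There exist $v\in\mathcal{U}$ and $\lambda$ such that $g(c)=0$, $\alpha<c$, and
\begin{align} \label{eq_flat}
u(x)+x=\min_{z\geq x}\left\{g'(z)+z\right\},\quad x\geq c.
\end{align}
\end{lemma}

We now show that the flattening is inactive at the fixed point, and that no waiting takes place.

\begin{theorem} \label{thm_nowait}
Let $X$ be as in (\ref{eq_shifted}), with any $c>0$. The pair $(\lambda,v)$ of Lemma~\ref{lem_fixed} is a solution, $v=g$ on $[c,\infty)$, and $w=0$ is the only optimal waiting time at every age $y\geq c$. In particular, a zero-wait policy solves problem (\ref{opt_main}).
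\end{theorem}

\begin{Proof}
Define
\begin{align}
\phi(x)&\triangleq v(x)+\tfrac{1}{2}x^2-\lambda x,\quad x\geq c,\\
\chi(x)&\triangleq g(x)+\tfrac{1}{2}x^2-\lambda x,\quad x\geq0.
\end{align}
The function $g$ is concave and Lipschitz on $[0,\infty)$, being an infimum of concave, uniformly Lipschitz functions. By Lemma~\ref{lem_convex}, $\chi'$ is convex on $(\alpha,\infty)$, and it tends to infinity. Let $\beta$ be its smallest minimizer on $[c,\infty)$. By Lemma~\ref{lem_fixed},
\begin{align} \label{eq_phichi}
\phi(c)=\chi(c),\qquad\phi'(x)=\chi'(\max\{x,\beta\}).
\end{align}
The inequality $g(a)\leq G(a,c)$ reads
\begin{align} \label{eq_shift}
\chi(a)\leq\phi(a+c),\quad\text{with equality if }f(a,c)\geq0.
\end{align}
Note also that $f(0,\gamma)=\phi'(\gamma)$.

We first claim that $\phi'>0$ on $(c,\infty)$. Suppose not. Since $\phi'$ is continuous, nondecreasing and unbounded, it has a largest zero $z>c$. As $\phi'$ is constant on $[c,\beta]$, we have $z\geq\beta$, and so $\chi'(z)=0$. Next, $f(0,c)=\phi'(c)\leq0$ gives $\alpha=0$, so $\chi'$ is convex on $(0,\infty)$. Since $f(0,z)=0$, the cutoff $z$ minimizes $G(0,\cdot)$. Thus $g\leq G(\cdot,z)$ with equality at $0$, and
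\begin{align}
g'(0^+)&\leq\mu+S(z)(u(z)-1)\nonumber\\
&\leq c+u(z)=c+\lambda-z<\lambda.
\end{align}
This means $\chi'(0^+)<0$. By convexity, $\chi'<0$ on $(0,z)$. Hence $\chi(0)>\chi(c)=\phi(c)$, which contradicts (\ref{eq_shift}) at $a=0$. The claim follows.

We now show that $\beta=c$. By the claim, $f(0,c)=\phi'(c)\geq0$, and therefore $f(\alpha,c)=0$ by continuity. Then (\ref{eq_shift}) gives
\begin{align} \label{eq_alpha}
\chi(\alpha)=\phi(\alpha+c)\geq\phi(c)=\chi(c).
\end{align}
If $\beta>c$, then $\chi'(c)>\chi'(\beta)=\phi'(c)\geq0$, and convexity gives $\chi'>0$ on $(\alpha,c]$. Since $\alpha<c$, this contradicts (\ref{eq_alpha}).

Hence $\beta=c$, and (\ref{eq_phichi}) gives $\chi=\phi$, i.e., $g=v$, on $[c,\infty)$. The expression minimized in (\ref{eq_acoe}) is then $v(y)+\phi(a)-\phi(y)$. As $\phi$ is strictly increasing, its minimum is $v(y)$, attained only at $a=y$.
\end{Proof}

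Theorem~\ref{thm_nowait} does not extend to all distributions. Let $X=1$ with probability $\epsilon=0.01$, and $X=3$ otherwise. Let $\theta\approx1.496$ solve $\theta=\sqrt{1-\epsilon}\,(3-\theta)$. Take $\lambda=\mu+\theta$ and, up to an additive constant, $v(y)=\mu y-\frac{1}{2}([\theta-y]^+)^2$, where $[\cdot]^+\triangleq\max(\cdot,0)$. Then $G(a,\infty)=\mu a$. For $a\geq1$ and $1\leq\gamma<3$, we have $G(a,\gamma)\geq G(a,1)$ and
\begin{align}
G(a,1)-v(a)=\ &(1-\epsilon\mu)a+\tfrac{1}{2}-\theta\nonumber\\
&+\tfrac{1}{2}\left([\theta-a]^+\right)^2-\tfrac{\epsilon}{2}(\theta-1)^2.
\end{align}
This is increasing in $a$ and exceeds $0.09$ at $a=1$. Thus (\ref{eq_acoe}) holds, and the only optimal choice at age $1$ is to wait until age $\theta$, as in \cite{sun}.

\section{Optimal Cutoff Policy}

We now turn to the cutoffs. Consider an epoch in which the scheduler acts optimally and the uploads keep getting preempted. Let $a_j$ be the age at the $j$th upload of that epoch, and $\gamma_j\triangleq\gamma^*(a_j)$.

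\subsection{Shifted Exponential}

We use the solution of Theorem~\ref{thm_nowait}, for which $a_{j+1}=a_j+\gamma_j$.

\begin{theorem} \label{thm_backoff}
Let $X$ be as in (\ref{eq_shifted}). The optimal cutoff is unique, finite, continuous and strictly increasing on $[c,\infty)$, and
\begin{align}
\gamma^*(a)&\geq c\left(a+\tfrac{1}{2}\right),&&a\geq c,\label{eq_lb}\\
\gamma^*(a)&=ca+\lambda^*-1-c+O\big(e^{-c^2a}\big),&&a\rightarrow\infty.\label{eq_asym}
\end{align}
Consequently, $a_{j+1}+\frac{1}{2}\geq(1+c)(a_j+\frac{1}{2})$ for every $j$, and
\begin{align}
\gamma_{j+1}-(1+c)\gamma_j\rightarrow0.
\end{align}
No constant-cutoff policy is optimal.
\end{theorem}

\begin{Proof}
The first properties follow from Lemma~\ref{lem_convex}, since $\alpha<c$. By (\ref{eq_alpha}), $\int_\alpha^c(g'(x)+x-\lambda^*)dx\leq0$. By concavity, $g'\geq g'(c)=u(c)$ on that interval, so $\lambda^*\geq u(c)+c/2$. Now write $f(a,\gamma)=0$ as
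\begin{align} \label{eq_foc}
\gamma=ca+\lambda^*-u(b)+\int_\gamma^b(u(x)-\mu)dx.
\end{align}
Since $\mu\leq u\leq u(c)$, this gives (\ref{eq_lb}). Substituting (\ref{eq_lb}) in (\ref{eq_gprime}) gives $0\leq u(x)-\mu\leq Ke^{c/2-cx}$. Using this in (\ref{eq_foc}), with $b\geq\gamma\geq ca$, gives (\ref{eq_asym}). The bound on $a_{j+1}$ restates (\ref{eq_lb}), and (\ref{eq_asym}) gives $\gamma_{j+1}-\gamma_j=c(a_{j+1}-a_j)+o(1)=c\gamma_j+o(1)$.

Under an admissible constant-cutoff policy, the ages right after updates are i.i.d. with a density. As $\gamma^*$ is strictly increasing, the round that follows an update has positive regret a.s. By Lemma~\ref{lem_regret}, the AoI exceeds $\lambda^*$.
\end{Proof}

For $c=1$, for instance, the optimal scheduler asymptotically doubles its cutoff after each preemption. The reason for backing off is that the server is memoryless only after the overhead has been paid. Preempting buys a fresher result, but delays the next update by $c$. That delay is charged at the current age, so the staler the monitor, the longer one should persist.

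\subsection{Shifted Exponential with Small Overhead}

For $c=0$, ever shorter cutoffs drive the AoI down to $1$ \cite{arafa}. The next theorem gives the cost of a small overhead. Its proof is in Appendix~\ref{app_small}.

\begin{theorem} \label{thm_small}
Let $X$ be as in (\ref{eq_shifted}), and $\delta\triangleq\sqrt{\pi c/2}$. Then $\lambda^*\geq1+\delta-c/2$. For $c<1/3$, the zero-wait policy with cutoff $c+\sqrt{2ca}$ at age $a$ has AoI at most $(1+\delta+3c)/(1-3c)$. Hence
\begin{align}
\lambda^*=1+\sqrt{\pi c/2}+O(c),\quad c\rightarrow0.
\end{align}
Every constant-cutoff policy has AoI at least $1+\sqrt{2c}$.
\end{theorem}

Thus, as $c\rightarrow0$, the AoI added by the overhead is larger under a constant cutoff by a factor of at least $2/\sqrt{\pi}\approx1.128$, even with optimal waiting.

\subsection{General Service Times}

We now drop (\ref{eq_shifted}). For $t\geq c$ with $S(t)>0$, define the mean residual service time $M(t)\triangleq\E[X-t\,|\,X>t]$. Let $\overline{M}$ be its supremum over such $t$, with $\overline{M}=0$ if $X$ is constant. When $\overline{M}<\mu$, we also define an index and its inverse:
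\begin{align}
I(t)&\triangleq\frac{tM(t)}{\mu-M(t)},\\
J(x)&\triangleq\inf\{t\geq c:S(t)>0,\ I(t)\geq x\},
\end{align}
with $\inf\emptyset=\infty$. In that case, the next theorem says that an upload should be preempted roughly when its index first reaches the age at which it was uploaded. The proof is in Appendix~\ref{app_general}.

\begin{theorem} \label{thm_general}
Let $X\geq c>0$ and $\E[X^2]<\infty$. Fix any solution and any choice of optimal cutoffs.
\begin{enumerate}
\item If $\overline{M}>\mu$, then $\gamma^*(a)$ stays bounded as $a\rightarrow\infty$, and each of its limit points minimizes $m(\gamma)/F(\gamma)$.
\item If $\overline{M}<\mu$, there is a constant $C$ such that, for all large $a$,
\begin{align} \label{eq_index}
J(a-C)\leq\gamma^*(a)\leq J(a+C)+C\log a.
\end{align}
If moreover $I$ is unbounded, then $\gamma^*(a)$ is finite for all $a$.
\end{enumerate}
\end{theorem}

The ratio $m/F$ is the mean time to an update under a constant cutoff. In the first case, therefore, the policy approaches the optimal restart rule of \cite{luby}. In the second case restarting never speeds up delivery, and preemption serves freshness alone. This case includes every $X$ for which $X-c$ has a nondecreasing hazard rate, since then $\overline{M}\leq\mu-c$. We make no claim for $\overline{M}=\mu$.

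\begin{corollary} \label{cor_regimes}
Suppose that $\overline{M}<\mu$.
\begin{enumerate}
\item If $M(t)\rightarrow M_\infty>0$ as $t\rightarrow\infty$, then $\gamma^*(a)\sim(\rho-1)a$ and $\gamma_{j+1}/\gamma_j\rightarrow\rho$, where $\rho\triangleq\mu/M_\infty$.
\item If $M(t)\sim\kappa t^{-\nu}$ with $\kappa>0$ and $0<\nu<1$, then $\gamma^*(a)\sim(\mu a/\kappa)^{1/(1-\nu)}$ and $\log\gamma_{j+1}/\log\gamma_j\rightarrow1/(1-\nu)$.
\item $\gamma^*(a)=\infty$ for all large $a$ iff $tM(t)$ is bounded. The number of preemptions per epoch is then bounded.
\end{enumerate}
\end{corollary}

\begin{Proof}
In the first two cases, $I$ is locally bounded and asymptotic to $t/(\rho-1)$ and $\kappa t^{1-\nu}/\mu$, respectively. Inverting it and using (\ref{eq_index}) gives the growth of $\gamma^*$. Each preemption adds at least $c$ to the age. Since $g$ is nondecreasing, no waiting occurs at ages above $\lambda^*$. Hence $a_j\rightarrow\infty$ and eventually $a_{j+1}=a_j+\gamma_j$, which gives the limits. The third case follows from Theorem~\ref{thm_general}, since $I$ is bounded iff $tM(t)$ is.
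\end{Proof}

For example, if $X-c$ is gamma distributed with unit scale and shape $k\geq1$, the backoff ratio is $\rho=c+k$. The shifted Weibull family, $S(t)=e^{-(t-c)^k}$, has $M(t)\sim t^{1-k}/k$ and exhibits all four regimes:
\begin{center}
\begin{tabular}{lll}
\hline
Shape & $\gamma^*(a)$ for large $a$ & Backoff\\
\hline
$k<1$ & bounded & none in the limit\\
$k=1$ & $\sim ca$ & exponential\\
$1<k<2$ & $\sim(k\mu a)^{1/(2-k)}$ & doubly exponential\\
$k\geq2$ & $\infty$ & preemption stops\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

Waiting and preemption have been optimized over all causal policies for a cloud server with a positive overhead. For shifted exponential service times, waiting has been shown to be useless once the cutoff may depend on the AoI, and the optimal cutoffs have been shown to back off exponentially, with limiting ratio $1+c$. For general service times with finite variance, outside one boundary case, the optimal cutoff at large ages has been tied to the mean residual service time. Backoff can therefore be called for by freshness alone, with no congestion and a known service time distribution.

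\appendix

\subsection{Proof of Lemma~\ref{lem_regret}} \label{app_regret}

Let round $j$ have length $D_j$ and end with age $Y_j$, with $Y_0=y_0$. Set
\begin{align}
\xi_j\triangleq(Y_{j-1}-\lambda)D_j+\tfrac{1}{2}D_j^2+v(Y_j)-v(Y_{j-1}).
\end{align}
Given the past and the choices made in round $j$, the mean of $\xi_j$ is $r_j$. The event $\{j\leq N_n\}$ is determined before round $j$. Since $N_n\leq T_n/c$ and all ages up to $T_n$ are at most $y_0+T_n$, the sum $\sum_{j\leq N_n}|\xi_j|$ is at most a constant times $1+T_n^2$, which is integrable. By Fubini's theorem and telescoping,
\begin{align} \label{eq_telescope}
\E\Big[\sum_{j=1}^{N_n}r_j\Big]=\E[Q_n]-\lambda\E[T_n]+\E[v(Y_{N_n})]-v(y_0).
\end{align}
Round $N_n$ ends with an update, so $Y_{N_n}\leq D_{N_n}\leq\sqrt{2Q_n}$. The last two terms are therefore $O\big(1+\sqrt{\E[Q_n]}\big)$. This is $o(\E[Q_n])$, as $Q_n\geq nc^2$.

\subsection{Proof of Lemma~\ref{lem_exist}} \label{app_exist}

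We use the Schauder--Tychonoff theorem: a continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point \cite[Th.~5.28]{rudin}. The set $\mathcal{V}$ is convex, and is compact under locally uniform convergence by the Arzel\`a--Ascoli theorem.

Fix $\bar{w}\in\{0,c\}$. For $v\in\mathcal{V}$ and $y\geq c$, let
\begin{align} \label{eq_Phi}
\Phi_{\bar{w}}v(y)\triangleq\min_{\substack{0\leq w\leq\bar{w}\\c\leq\gamma\leq\infty}}\E\left[(y-\lambda)D+\tfrac{1}{2}D^2+v(Y')\right].
\end{align}
As in Dinkelbach's method \cite{dinkelbach}, $\lambda=\lambda(v)$ is chosen to make $\Phi_{\bar{w}}v(c)=0$. It exists and is unique because $c\leq\E[D]\leq c+\mu$. For fixed $X$, the quantity $v(Y')\geq0$ is lower semicontinuous in $(y,w,\gamma)$, since $v(X)\leq v(a+X)$. By Fatou's lemma so is the expectation in (\ref{eq_Phi}), and the minimum is attained.

We check that $\Phi_{\bar{w}}v\in\mathcal{V}$. It is a minimum of concave nondecreasing functions of $y$, so it remains to bound its right derivative at $c$. Let $(w,\gamma)$ be a minimizer at $y=c$. Let $d$ be $S(\gamma)$ times the right derivative of $v$ at $c+w+\gamma$, with $d=0$ if $\gamma=\infty$. The derivative in question is at most $\E[D]+d$. By the choice of $\lambda$ and concavity,
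\begin{align}
\lambda\E[D]\geq\E[v(Y')]\geq d\,\E[D],
\end{align}
where for finite $\gamma$ we used $S(\gamma)v(c+w+\gamma)\geq d(w+\gamma)$ and $D\leq w+\gamma$. So $d\leq\lambda$. The choice $(w,\gamma)=(0,\infty)$ shows that
\begin{align}
\lambda\leq c+\frac{\E[X^2]}{2\mu}+K\,\frac{\mu-c}{\mu}.
\end{align}
Hence $\E[D]+d\leq c+\mu+\lambda\leq K$, by the definition of $K$.

Let $v_i\rightarrow v$ in $\mathcal{V}$. Since $Y'\leq y+c+X$ and $0\leq v_i(x)\leq Kx$, we have $\E[v_i(Y')]\rightarrow\E[v(Y')]$ uniformly over $(w,\gamma)$ and bounded $y$. Thus $\lambda(\cdot)$ and $\Phi_{\bar{w}}$ are continuous, and $\Phi_c$ has a fixed point $v$. This is (\ref{eq_acoe}) with $a$ restricted to $[y,y+c]$. The choice $(w,\gamma)=(0,c)$ gives
\begin{align}
v(y)\leq\int_y^{y+c}(t-\lambda)dt+v(y+c).
\end{align}
Iterating this shows that no larger $a$ does better, so (\ref{eq_acoe}) holds.

Now take any solution. By (\ref{eq_acoe}) all regrets are nonnegative, so every admissible policy has AoI at least $\lambda$ by Lemma~\ref{lem_regret}. Since $g$ is nondecreasing, optimal waits are at most $|\lambda|$. A jointly lower semicontinuous function minimized over a compact set of actions has a Borel minimizer \cite[Prop.~7.33]{bertsekas}. This gives a stationary deterministic policy with zero regret.

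To see that it is admissible, stop it after $\min\{N_n,i\}$ rounds, at time $\tau_i$. Since waits are bounded, $\E[\tau_i^2]<\infty$. Telescoping as in (\ref{eq_telescope}) and using $v\geq0$,
\begin{align}
\frac{\E[\tau_i^2]}{2n}-\lambda\E[\tau_i]\leq v(y_0).
\end{align}
This bounds $\E[\tau_i^2]$ uniformly in $i$, and so $\E[T_n^2]<\infty$. By Lemma~\ref{lem_regret} the policy has AoI $\lambda$, whence $\lambda=\lambda^*$.

\subsection{Proof of Lemma~\ref{lem_convex}} \label{app_convex}

The function $u$ is bounded, nonincreasing and $1$-Lipschitz. Almost everywhere,
\begin{align}
-\frac{\partial f}{\partial a}&=\omega(b)\triangleq u(b)-1-u'(b)\geq c,\\
\frac{\partial f}{\partial\gamma}&=u(\gamma)-\omega(b)=\big(u(\gamma)-u(b)\big)+\big(1+u'(b)\big).\label{eq_fgamma}
\end{align}
Both brackets in (\ref{eq_fgamma}) are nonnegative. For $a>0$ their sum is positive, because $u(\gamma)=u(b)$ forces $u'(b)=0$. Thus $f$ is strictly decreasing in $a$, and is nondecreasing in $\gamma$, strictly so for $a>0$. Also, $f\rightarrow\infty$ as $\gamma\rightarrow\infty$. Since $\partial G/\partial\gamma$ has the sign of $f$, part 1) follows. For $a>\alpha$ we have $f(a,c)<0$, so $f(a,\cdot)$ has a unique zero, which is continuous and strictly increasing in $a$. The envelope theorem gives $g'(a)=m(\gamma)+S(\gamma)u(b)$, which is (\ref{eq_gprime}).

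For part 3), first let $u$ be smooth. Write $\gamma=\gamma(a)$, $b=a+\gamma$, $U=u(\gamma)$, $\omega=\omega(b)$ and $S=S(\gamma)$. Then $U>\omega>0$, and implicit differentiation gives
\begin{align}
\gamma'=\frac{\omega}{U-\omega},\qquad\frac{db}{d\gamma}=\frac{U}{\omega}.
\end{align}
Differentiating (\ref{eq_gprime}),
\begin{align} \label{eq_g2}
-g''(a)=S\gamma'\,\big(u(b)-1\big)+\big(S+S\gamma'\big)\big(-u'(b)\big).
\end{align}
The factors $S$, $u(b)-1$ and $-u'(b)$ are nonnegative and nonincreasing in $a$. It therefore suffices to show that $S\gamma'$ is nonincreasing. Let $P\triangleq e^c/(S\gamma')=e^\gamma(U/\omega-1)$. Then
\begin{align}
\omega e^{-\gamma}\frac{dP}{d\gamma}=U-\omega+u'(\gamma)-\left(\frac{U}{\omega}\right)^2\omega'(b).
\end{align}
By convexity of $u$, $-\omega'(b)=u''(b)-u'(b)\geq-u'(b)\geq0$. Since $U/\omega\geq1$,
\begin{align}
\omega e^{-\gamma}\frac{dP}{d\gamma}&\geq U-\omega+u'(\gamma)-u'(b)\nonumber\\
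&=\big(u(\gamma)-u(b)\big)+\big(1+u'(\gamma)\big)\geq0.
\end{align}
Hence (\ref{eq_g2}) is nonincreasing, and $g'$ is convex.

For general $u$, let $u_\epsilon(x)\triangleq\int u(x+t)\eta_\epsilon(t)dt$, where $\eta_\epsilon$ is a smooth probability density supported in $[0,\epsilon]$. Then $u_\epsilon$ is smooth, is the derivative of a member of $\mathcal{U}$, and tends to $u$ uniformly. With the same $\lambda$, the corresponding $f_\epsilon$ tends to $f$ pointwise. So, for $a>\alpha$, we eventually have $f_\epsilon(a,c)<0$, and strict monotonicity gives $\gamma_\epsilon(a)\rightarrow\gamma(a)$. By (\ref{eq_gprime}), $g_\epsilon'(a)\rightarrow g'(a)$. Convexity passes to the limit.

\subsection{Proof of Lemma~\ref{lem_fixed}} \label{app_fixed}

The set $\mathcal{U}$ is convex and contains $\mu(y-c)$. It is closed in $\mathcal{V}$, because the derivatives of its members are uniformly bounded and $1$-Lipschitz, and hence converge along with the functions. For $v\in\mathcal{U}$, take $\lambda=\lambda(v)$ from (\ref{eq_Phi}) with $\bar{w}=0$. Then $g(c)=0$, and $g=\Phi_0v\in\mathcal{V}$ on $[c,\infty)$.

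We first show that $\alpha<c$. Suppose $f(c,c)\geq0$. By Lemma~\ref{lem_convex},
\begin{align}
0=g(c)=G(c,c)=\tfrac{3}{2}c^2-\lambda c+v(2c).
\end{align}
Since $v(2c)\geq c\,u(2c)>c$, we get $\lambda\geq\frac{3}{2}c+u(2c)$, and then
\begin{align}
f(c,c)=u(2c)+2c-\lambda-v(2c)\leq\tfrac{c}{2}-v(2c)<0,
\end{align}
a contradiction. Thus $f(c,c)<0$, and $\alpha<c$ by continuity.

It follows that $\psi(x)\triangleq g'(x)+x$ is continuous and convex on $[c,\infty)$. Let $\beta$ be its smallest minimizer there, and define
\begin{align}
\hat{u}(x)\triangleq\min_{z\geq x}\psi(z)-x=\psi(\max\{x,\beta\})-x.
\end{align}
Then $\hat{u}(x)+x$ is convex and nondecreasing. The function $\hat{u}$ has slope $-1$ on $[c,\beta]$ and equals $g'$ afterwards, so it is nonincreasing. By (\ref{eq_gprime}), $\mu\leq\hat{u}\leq g'\leq K$. Hence $\hat{v}(y)\triangleq\int_c^y\hat{u}(x)dx$ belongs to $\mathcal{U}$.

The map $v\mapsto\hat{v}$ is continuous. Indeed, if $v_i\rightarrow v$, then $g_i\rightarrow g$ on $[c,\infty)$ by Appendix~\ref{app_exist}. These functions are concave and differentiable, so $g_i'\rightarrow g'$ locally uniformly on $(c,\infty)$. The minimum defining $\hat{u}_i(x)$ is attained in $[x,x+K]$, so $\hat{u}_i\rightarrow\hat{u}$ pointwise and boundedly on $(c,\infty)$. The Schauder--Tychonoff theorem now gives a fixed point, which satisfies (\ref{eq_flat}).

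\subsection{Proof of Theorem~\ref{thm_small}} \label{app_small}

For $a\geq0$, let
\begin{align}
h(a)\triangleq\int_0^\infty e^{-t}\sqrt{2c(a+t)}\,dt-\delta.
\end{align}
This function is concave and increasing, with $h(0)=0$ and $h'(a)-h(a)=\delta-\sqrt{2ca}$. In particular, $0\leq h(a)\leq\delta a$. We apply Lemma~\ref{lem_regret} with $v(y)=y+h(y)$ and $\lambda=1+\delta$.

Consider a zero-wait round at age $a$. Write $m=m(\gamma)$ and $s\triangleq\int_0^\gamma tS(t)dt=\frac{1}{2}\E[\min\{X,\gamma\}^2]$. Since $F(\gamma)=m-c$, we have $\E[Y']-a=m-(m-c)a$. Integrating the derivative of $S(t)h(a+t)$ over $[0,\gamma]$ gives
\begin{align}
\E[h(Y')]-h(a)=\int_0^\gamma S(t)(h'-h)(a+t)dt+\Delta,
\end{align}
where $\Delta\triangleq\int_0^ch(a+t)dt+\int_c^\gamma h(t)S(t)dt$ lies in $[0,\delta(ca+s)]$. Substituting in (\ref{eq_r}),
\begin{align} \label{eq_rsmall}
r=ca+s-\int_0^\gamma S(t)\sqrt{2c(a+t)}\,dt+\Delta.
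\end{align}

For the lower bound, use $\sqrt{2c(a+t)}\leq m/2+c(a+t)/m$, together with $s\geq m^2/2$ and $m\geq c$, to get
\begin{align}
r\geq\left(s-\frac{m^2}{2}\right)\left(1-\frac{c}{m}\right)-\frac{cm}{2}\geq-\frac{cm}{2}.
\end{align}
Here $m$ is the mean length of the round. By Lemma~\ref{lem_regret}, every admissible zero-wait policy has AoI at least $1+\delta-c/2$. By Theorem~\ref{thm_nowait}, the same bound holds for $\lambda^*$.

For the upper bound, let $x\triangleq\sqrt{2ca}$ and $\gamma=c+x$. Each round succeeds with probability at least $1-e^{-\sqrt{2}c}$ and lasts at most its service time, so the policy is admissible. We have $m\geq1-e^{-x}\geq x/(1+x)$ and $s\leq\gamma m/2$, which give $(ca+s)/m\leq x+c/2+ca$. The integral in (\ref{eq_rsmall}) is at least $xm$. Hence
\begin{align}
\frac{r}{m}\leq\delta x+(1+\delta)\left(\frac{c}{2}+ca\right)\leq3c(1+a),
\end{align}
using $\delta x=c\sqrt{\pi a}\leq c(1+a)$ and $\delta<1$. Since $am$ is at most the mean area of the round, (\ref{eq_account}) gives
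\begin{align}
(1-3c+o(1))\E[Q_n]\leq(1+\delta+3c)\E[T_n].
\end{align}

Finally, take an admissible constant-cutoff policy with waiting function $w(\cdot)$. Let $p\triangleq F(\gamma)>0$, so that $m=c+p$. Apply Lemma~\ref{lem_regret} with $\lambda=m/p$ and $v(y)=\lambda y$, for which $r(y,w,\gamma)=yw+w^2/2+s$. Let $Y$ be distributed as $X$ given $X\leq\gamma$. Let $V$ equal $Y+w(Y)$ with probability $p$, and $\gamma$ otherwise. Each epoch after the first has $1/p$ rounds on average, mean length $\E[V]/p$, and mean total regret $\E[V^2]/(2p)$. Since $\E[V]\geq m\geq p$, the AoI is
\begin{align}
\frac{m}{p}+\frac{\E[V^2]}{2\E[V]}\geq1+\frac{c}{p}+\frac{p}{2}\geq1+\sqrt{2c}.
\end{align}

\subsection{Proof of Theorem~\ref{thm_general}} \label{app_general}

Let $\ell\triangleq\inf_{c\leq\gamma\leq\infty}m(\gamma)/F(\gamma)\leq\mu$. The identity
\begin{align}
m(t)-\mu F(t)=S(t)(\mu-M(t))
\end{align}
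shows that $\ell<\mu$ iff $\overline{M}>\mu$.

The function $g$ is concave and nondecreasing, so (\ref{eq_acoe}) gives $v=g$ on $[\lambda^*,\infty)$. Let $\sigma$ be their common slope at infinity. Dividing $g(a)\leq G(a,\gamma)$ by $a$ and letting $a\rightarrow\infty$ gives $\sigma\leq m(\gamma)+S(\gamma)\sigma$ for every $\gamma$, i.e., $\sigma\leq\ell$. Now let $\gamma=\gamma^*(a)$. Since $G(\cdot,\gamma)\geq g$ with equality at $a$, the left derivative of $g$ satisfies $g'(a^-)\geq m(\gamma)+S(\gamma)\sigma$. Therefore
\begin{align}
0\leq m(\gamma)-\ell F(\gamma)\leq m(\gamma)-\sigma F(\gamma)\leq g'(a^-)-\sigma,
\end{align}
and the right hand side tends to $0$. As $m(\gamma)\geq c$, $F(\gamma)$ stays away from $0$. We conclude that $\sigma=\ell$ and $m(\gamma^*(a))/F(\gamma^*(a))\rightarrow\ell$. The ratio $m/F$ is lower semicontinuous and tends to $\mu$ at infinity. This proves part 1).

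Now let $\overline{M}<\mu$, so that $\sigma=\mu$. Then $v(y)-\mu y$ is nondecreasing by concavity. It is also bounded above, since $v(y)\leq G(y,\infty)$, which is affine in $y$ with slope $\mu$. For $S(t)>0$, consider the gain of the cutoff $t$ over not preempting:
\begin{align}
\Gamma(a,t)\triangleq\ &G(a,\infty)-G(a,t)\nonumber\\
=\ &\int_t^\infty(a+x-\lambda^*)S(x)dx\nonumber\\
&+\E\left[v(X)-v(a+t);X>t\right].
\end{align}
Let $R(t)\triangleq\int_t^\infty S(x)dx=S(t)M(t)$. Since $R\leq\mu S$, we have
\begin{align}
\int_t^\infty(x-t)S(x)dx=\int_t^\infty R(x)dx\leq\mu^2S(t).
\end{align}
Together with $v(y)=\mu y+O(1)$, this gives $\Gamma(a,t)/S(t)=tM(t)-a(\mu-M(t))+O(1)$, uniformly in $a$ and $t$. Since $\mu-M(t)\geq\mu-\overline{M}>0$, there is a constant $C_0$ with
\begin{align} \label{eq_gain}
\left|\frac{\Gamma(a,t)}{S(t)(\mu-M(t))}-\big(I(t)-a\big)\right|\leq C_0.
\end{align}

A finite optimal cutoff $\gamma$ has $\Gamma(a,\gamma)\geq0$, and so $I(\gamma)\geq a-C_0$. This proves the lower bound in (\ref{eq_index}).

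For the upper bound, let $A\triangleq a+C_0+1$. There is nothing to prove if $J(A)=\infty$. Otherwise, take any $t$ with $I(t)\geq A$. Then $I(t)-A+1\geq I(t)/A$, and (\ref{eq_gain}) gives
\begin{align}
\Gamma(a,t)\geq tR(t)/A>0.
\end{align}
So $\gamma=\gamma^*(a)$ is finite, which also proves the last claim of the theorem. For $a\geq C_0$, (\ref{eq_gain}) gives $\Gamma(a,\gamma)\leq\gamma R(\gamma)$. Suppose that $d\triangleq\gamma-t>0$. Since $R'=-S\leq-R/\mu$ almost everywhere, $R(\gamma)\leq R(t)e^{-d/\mu}$. Optimality, $\Gamma(a,\gamma)\geq\Gamma(a,t)$, then implies
\begin{align}
e^{d/\mu}\leq A\gamma/t\leq A(1+d/c).
\end{align}
Hence $d=O(\log a)$, uniformly in $t$. Taking the infimum over $t$ gives $\gamma^*(a)\leq J(A)+O(\log a)$. As $J$ is nondecreasing, (\ref{eq_index}) holds for any large enough $C$.

\end{document}
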